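\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\SX}{\mathcal{X}}
\newcommand{\SY}{\mathcal{Y}}
\newcommand{\SH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tpr}{\mathrm{tpr}}
\newcommand{\fpr}{\mathrm{fpr}}
\newcommand{\Rsel}{R_{\mathrm{S}}}
\newcommand{\boldparagraph}[1]{\paragraph{\textbf{\textup{#1}}}}

\begin{document}

\title{SCOD: The Optimal Strategy\\ from Three Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{SCOD: The Optimal Strategy from Three Inequalities}
\institute{}
\maketitle

\begin{abstract}
Selective Classification in the presence of Out-of-Distribution data (SCOD)
asks for a predictor that rejects both out-of-distribution (OOD) inputs and
in-distribution (ID) inputs on which it is likely to err. Franc, Paplham and
Prusa proved that the problem is solved by the Bayes classifier together with a
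randomized threshold on a linear combination of the conditional risk and the
OOD/ID likelihood ratio. Their proof reduces SCOD to a linear program over
functions and quotes an earlier theorem for its solution. We give a direct proof
that needs neither step. It is one chain of three elementary inequalities, all
of which are tight for the threshold rule. We also give a one-paragraph proof of
their result that SCOD cannot be learned from ID data alone.

\keywords{selective classification \and out-of-distribution detection \and
optimal strategy \and elementary proof}
\end{abstract}

\section{Introduction}

A deployed classifier has two reasons to abstain. The input may come from a
distribution other than the training one, or it may be an ID input whose label
is ambiguous. The SCOD problem of Xia and Bouganis~\cite{Xia} accounts for both.
It minimizes a weighted sum of the loss on accepted ID inputs and the acceptance
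rate of OOD inputs, while a prescribed share of ID inputs must be accepted.

The main result of Franc, Paplham and Prusa~\cite[Theorems 1 and 2]{SCOD} is an
explicit optimal strategy for this problem. The objective is the sum of a ratio
and a linear term. They remove the ratio by rescaling an optimal selector, and
solve the remaining problem by the theory of reject option classifiers
in~\cite{JMLR}. The present paper makes the following contributions:
\begin{enumerate}
\item We prove the main result of~\cite{SCOD} in full generality by bounding the
objective directly. The key observation is that \emph{the SCOD risk of any
feasible selector is at least the mean score of the ID inputs it accepts}. The
proof uses only the existence of a quantile and the linearity and monotonicity
of expectation.
\item We read off from the same inequalities that an optimum exists, what its
value is, and that optimal selectors are unique away from the decision boundary.
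\item We prove the non-learnability theorem~\cite[Theorem 3]{SCOD} by a
two-point example, in place of the original reduction to an impossibility
theorem of~\cite{Fang}.
\end{enumerate}
Theorems 1--3 are numbered as in the arXiv version of~\cite{SCOD}. The Appendix
contains their complete proofs, which use no result from the cited papers.

\section{The SCOD problem and its solution}

This section recalls the setting of~\cite{SCOD}, states the main result, and
compares the new proof with the known ones.

\subsection{Definitions}

\boldparagraph{Data distribution}
The inputs form a measure space $(\SX,\mu)$, the label set $\SY$ is finite, and
all functions are measurable. ID pairs have a density $p_I(x,y)$ with marginal
$p_I(x)$, and OOD inputs have a density $p_O(x)$. The distributions may have
atoms and different supports. The symbols $\PP$ and $\EE$ refer to $x\sim p_I$,
and $a_+=\max\{a,0\}$.

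\boldparagraph{Selective classifier}
A strategy is a pair of a classifier $h\colon\SX\to\SY$ and a selector
$c\colon\SX\to[0,1]$. On input $x$ it predicts $h(x)$ with probability $c(x)$
and abstains otherwise. For a loss $\ell\colon\SY\times\SY\to[0,\infty)$ with
$\ell(y,y)=0$, the conditional risk of $h$ and the likelihood ratio are
\[
  r(x)=\sum_{y\in\SY}p_I(y\mid x)\,\ell(y,h(x))
  \qquad\mbox{and}\qquad
  g(x)=\frac{p_O(x)}{p_I(x)}\,,
\]
defined wherever $p_I(x)>0$. As $r$ is bounded and $\EE[g]\le 1$, all
expectations below are finite.

\boldparagraph{Evaluation metrics}
The true and false positive rates of a selector are $\tpr(c)=\EE[c]$ and
$\fpr(c)=\int p_O\,c\,d\mu$. When $\tpr(c)>0$, we write
\[
  \EE_c[f]=\frac{\EE[f c]}{\tpr(c)}
\]
for the mean of a function $f$ over the accepted ID inputs. The selective risk,
i.e., the mean loss on these inputs, is $\Rsel(h,c)=\EE_c[r]$.

\begin{definition}[SCOD problem~\cite{Xia,SCOD}]
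Fix a required true positive rate $t=\tpr_{\min}\in(0,1)$ and a relative cost
$\alpha\in[0,1]$. A selector is feasible if $\tpr(c)\ge t$. An optimal SCOD
strategy minimizes the SCOD risk
\begin{equation}\label{equ:risk}
  R(h,c)=(1-\alpha)\,\Rsel(h,c)+\alpha\,\fpr(c)
\end{equation}
over all classifiers $h$ and all feasible selectors $c$.
\end{definition}

\subsection{The optimal strategy}

The main result of~\cite{SCOD} has two parts. The first concerns the classifier
and is immediate. The second concerns the selector.

\begin{theorem}[\cite{SCOD}]\label{thm:bayes}
Let $h_B$ be a Bayes ID classifier, i.e., $h_B(x)$ minimizes
$\sum_{y}p_I(y\mid x)\,\ell(y,y')$ over $y'\in\SY$. If $(h,c)$ is an optimal
SCOD strategy, then so is $(h_B,c)$.
\end{theorem}

\begin{theorem}[\cite{SCOD}]\label{thm:selector}
Fix an arbitrary classifier $h$ and define the score
\[
  s(x)=r(x)+\frac{\alpha t}{1-\alpha}\,g(x)\quad\mbox{if }\alpha<1,
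  \qquad\quad s(x)=g(x)\quad\mbox{if }\alpha=1,
\]
with $s(x)=+\infty$ where $p_I(x)=0$. There are $\lambda\in\mathbb{R}$ and
$\tau\in[0,1]$ such that
\begin{equation}\label{equ:selector}
  c^*(x)=\begin{cases}
     1    & \mbox{if } s(x)<\lambda,\\
     \tau & \mbox{if } s(x)=\lambda,\\
     0    & \mbox{if } s(x)>\lambda
  \end{cases}
\end{equation}
has $\tpr(c^*)=t$. Any such $c^*$ minimizes $R(h,c)$ over the feasible
selectors.
\end{theorem}

To treat all $\alpha$ together, let $\sigma$ and $\theta$ denote $s$ and
$\lambda$ multiplied by $1-\alpha$ if $\alpha<1$, and by $t$ if $\alpha=1$. Then
$c^*$ compares
\[
  \sigma=(1-\alpha)\,r+\alpha t\,g
\]
with $\theta$. Let $d=(\theta-\sigma)_+$ be the amount by which the score falls
short of the threshold. The proof consists in checking that every feasible $c$
satisfies
\begin{equation}\label{equ:chain}
  R(h,c)
  \;\overset{\mathrm{(a)}}{\ge}\; \EE_c[\sigma]
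  \;\overset{\mathrm{(b)}}{\ge}\; \theta-\EE_c[d]
  \;\overset{\mathrm{(c)}}{\ge}\; \theta-\frac{\EE[d]}{t}\,,
\end{equation}
with equality throughout for $c^*$. Each step takes one line
(Appendix~\ref{app:selector}) and accounts for one feature of the solution.
Step~(a) produces the score, including the factor $t$ in its slope. Step~(b) is
tight when nothing above the threshold is accepted. Step~(c) is tight when
everything below the threshold is accepted and $\tpr(c)=t$.

\begin{corollary}\label{cor:value}
An optimal SCOD strategy always exists. For a fixed $h$, the least SCOD risk of
a feasible selector is $\theta-\EE[d]/t$, and every feasible selector attaining
it equals $c^*$ at $\PP$-almost every $x$ with $s(x)\neq\lambda$.
\end{corollary}

\subsection{Relation to existing proofs}

\boldparagraph{The original proof}
The proof of Theorem~\ref{thm:selector} in~\cite{SCOD} has two stages. First, an
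optimal selector is rescaled so that its true positive rate is exactly $t$,
which leads to a linear program over functions. Second, the solution of this
program is quoted from~\cite{JMLR}, in a form stated for bounded integrands. The
substance lies in the quoted result, which~\cite{JMLR} derives from necessary
and sufficient conditions for optimality. The chain~\eqref{equ:chain} replaces
both stages, including the proof of the quoted result. It sets up no auxiliary
problem, does not presuppose an optimum, and needs no bound on the densities. For
Theorem~\ref{thm:bayes} we keep the pointwise comparison of~\cite{SCOD,JMLR}.

\boldparagraph{Classical arguments}
The second stage could also be carried out with the Neyman--Pearson
lemma~\cite{NP}. That route still consists of a reduction followed by the proof
of a lemma. Steps (b) and (c) are about as long as the textbook proof of the
lemma, but they apply to the ratio $\EE_c$ itself, so the reduction is saved.
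These two steps are not new. Up to sign, the right-hand side
of~\eqref{equ:chain} is the expression of Rockafellar and Uryasev~\cite{RU} for
the conditional value-at-risk, and (b) and (c) are the easy direction of its
dual representation. What we add is step~(a), which makes this bound apply to
the SCOD risk.

\section{SCOD is not PAC learnable from ID data}

The optimal selector depends on $p_O$, about which an ID sample says nothing.
The second theoretical result of~\cite{SCOD} makes this obstacle precise in
terms of Probably Approximately Correct (PAC) learning.

\begin{definition}[PAC learnability~\cite{SCOD}]\label{def:pac}
Let $t,\alpha\in(0,1)$. A class $\SH$ of strategies is PAC learnable if some
algorithm mapping ID samples to $\SH$ has the following property. For all
$\varepsilon_1,\varepsilon_2,\delta\in(0,1)$ there is $m_0$ such that, for all
$p_I$ and $p_O$, its output $(h,c)$ on $m\ge m_0$ i.i.d.\ ID examples satisfies
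\begin{equation}\label{equ:pac}
  R(h,c)\le R^*+\varepsilon_1
  \qquad\mbox{and}\qquad
  \tpr(c)\ge t-\varepsilon_2
\end{equation}
with probability at least $1-\delta$. Here $R^*$ is the risk of an optimal SCOD
strategy.
\end{definition}

\begin{theorem}[cf.~\cite{SCOD}]\label{thm:pac}
Suppose that $\SX$ contains two disjoint sets of finite positive measure. Then
no class $\SH$ is PAC learnable.
\end{theorem}

The condition holds for $\mathbb{R}^n$ and for every discrete space with at
least two points. The statement in~\cite{SCOD} has no condition on $\SX$ and
asks instead that $\SH$ contain two different selectors. We do not need the
latter assumption, whereas a one-point space does have to be excluded. On such a
space $R(h,c)=(1-\alpha)r+\alpha c$, so the class of all strategies with
$c\in\{t,1\}$ is learned by returning $c=t$ and a label of least empirical loss.

\section{Relation to existing literature}

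Without OOD data, i.e., for $\alpha=0$, SCOD is selective classification under a
coverage constraint. Denis and Hebiri~\cite[Proposition 1]{DH} prove the
optimality of a quantile threshold, with an exact formula for the excess risk,
for binary labels, a fixed coverage and a continuously distributed score. The
general case is solved in~\cite{JMLR}. Heng and Soh~\cite{HS} derive optimal
selection scores from the Neyman--Pearson lemma.

Linear combinations of $r$ and $g$ also solve other formulations with OOD data.
Narasimhan et al.~\cite{Plugin} bound the total rejection rate and argue through
a Lagrangian. In~\cite{Models}, the true and false positive rates are both
constrained, and the proof perturbs an optimal selector, first on countable
spaces and then in general. Pr\r{u}\v{s}a and Franc~\cite{BDM} later
characterized the optima of a broad class of constrained binary decision
problems. Paplh\'am et al.~\cite{Epistemic} treat constraints on selective risk
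and regret by linearizing the ratios and applying the Karush--Kuhn--Tucker
conditions. These works cover problems that our argument does not address.

In~\cite{SCOD}, non-learnability is derived from~\cite[Theorem 4]{Fang} by
comparing the excess SCOD risk with the excess risk of a cost-based problem. Our
proof is an instance of the standard two-point method for lower
bounds~\cite[Chapter 2]{Tsybakov}. The use of overlapping ID and OOD
distributions as hard instances goes back to~\cite{Fang}.

\section{Conclusions}

The SCOD risk dominates the mean score of the accepted ID inputs. The threshold
rule minimizes this mean, and for it the two quantities coincide. This proves
the main result of~\cite{SCOD} for all distributions, losses, classifiers and
relative costs. Non-learnability has an equally direct cause: a selector cannot
accept each half of the ID mass at a rate lower than the rate at which it
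accepts the whole.

\appendix

\section{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

The classifier enters the problem only through the term $(1-\alpha)\EE_c[r]$
of~\eqref{equ:risk}, and $h_B$ minimizes $r$ pointwise. Hence
$R(h_B,c)\le R(h,c)$ for every $h$ and every feasible $c$. \qed

\section{Proof of Theorem~\ref{thm:selector}}\label{app:selector}

The score is finite $\PP$-almost surely and $0<t<1$, so the quantile
$\lambda=\min\{u\mid \PP(s\le u)\ge t\}$ is a real number with
$\PP(s<\lambda)\le t\le\PP(s\le\lambda)$. Hence some $\tau\in[0,1]$ gives
$\tpr(c^*)=\PP(s<\lambda)+\tau\,\PP(s=\lambda)=t$.

Fix any $\lambda,\tau$ with $\tpr(c^*)=t$, and recall that
$\sigma=(1-\alpha)r+\alpha t g$ and $d=(\theta-\sigma)_+$. For a feasible $c$,
the three steps of
\[
  R(h,c)\;\ge\;\EE_c[\sigma]\;\ge\;\theta-\EE_c[d]\;\ge\;\theta-\EE[d]/t
\]
hold because, respectively,
\begin{enumerate}
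\item[(a)] $\Rsel(h,c)=\EE_c[r]$ and
  $\fpr(c)\ge\int_{p_I>0}p_O\,c\,d\mu=\tpr(c)\,\EE_c[g]\ge t\,\EE_c[g]$;
\item[(b)] $\sigma\ge\min\{\sigma,\theta\}=\theta-d$;
\item[(c)] $\EE[d]\ge\EE[d\,c]=\tpr(c)\,\EE_c[d]\ge t\,\EE_c[d]$.
\end{enumerate}
For $c=c^*$ we have $\tpr(c)=t$, and all three steps are equalities: (a) since
$c^*=0$ where $p_I=0$, (b) since $c^*=0$ where $\sigma>\theta$, and (c) since
$c^*=1$ where $d>0$. Therefore $R(h,c)\ge\theta-\EE[d]/t=R(h,c^*)$. \qed

\section{Proof of Corollary~\ref{cor:value}}

Let $c_B^*$ be the selector~\eqref{equ:selector} built for $h_B$. The two
preceding proofs give $R(h,c)\ge R(h_B,c)\ge R(h_B,c_B^*)$ for every $h$ and
every feasible $c$, so $(h_B,c_B^*)$ is optimal. The optimal value for a fixed
$h$ was computed in Appendix~\ref{app:selector}. A feasible selector attaining
it makes (b) and (c) equalities, which forces $\EE[(\sigma-\theta)_+\,c]=0$ and
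$\EE[d\,(1-c)]=0$. Thus, $\PP$-almost surely, $c=0$ where $s>\lambda$ and $c=1$
where $s<\lambda$. \qed

\section{Proof of Theorem~\ref{thm:pac}}

Let $u_1,u_2$ be the uniform densities on the two disjoint sets $\SX_1,\SX_2$.
Let the ID inputs have density $(u_1+u_2)/2$ and a constant label $y_0$.
Consider the two instances $p_O=u_j$, $j=1,2$, and index $\fpr$ and $R^*$
accordingly. Put $\gamma=\min\{t,1-t\}>0$. The selector equal to $t-\gamma$ on
$\SX_j$ and to $t+\gamma$ elsewhere is feasible, and together with
$h\equiv y_0$ it shows that $R_j^*\le\alpha(t-\gamma)$. Now suppose a PAC
learner exists, and take $\varepsilon_1=\alpha\gamma/3$,
$\varepsilon_2=\gamma/3$ and $\delta=1/3$. Its input has the same distribution
in both instances, so with probability at least $1/3$ its output $(h,c)$
satisfies~\eqref{equ:pac} for both at once. For such an output,
$\alpha\,\fpr_j(c)\le R_j^*+\varepsilon_1\le\alpha(t-2\gamma/3)$ for $j=1,2$,
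and hence
\[
  t-\frac{\gamma}{3}\;\le\;\tpr(c)
  \;=\;\frac{\fpr_1(c)+\fpr_2(c)}{2}\;\le\;t-\frac{2\gamma}{3}\,,
\]
a contradiction. \qed

\end{document}
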